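\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A short proof of the Natsui--Takazawa theorem\\ on weighted popular branchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each vertex of a directed graph has a positive weight and ranks its incoming edges, with ties allowed. A branching is popular if it loses no weighted vote against another branching. Natsui and Takazawa proved that, if any two weights add up to more than any third, then one can find a popular branching, or decide that none exists, in polynomial time. Their proof analyzes laminar optimal solutions to the dual of the minimum cost arborescence problem. In this paper, we give a short and self-contained proof of their theorem, under the same assumptions and without linear programming. A single exchange lemma leads to a characterization of popular branchings through the strongly connected components of the graph of first choices. The resulting algorithm is a graph search and runs in linear time. The validity of the original algorithm, with one line read as in its authors' proof, follows from the same characterization.
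\end{abstract}

\section{Introduction}
\label{SECintro}

\emph{Popularity} compares two solutions by a vote among the agents concerned, and asks for a solution that is never outvoted. G\"ardenfors \cite{Gar75} defined it for matchings. For one-sided preferences, Abraham, Irving, Kavitha, and Mehlhorn \cite{AIKM07} obtained an efficient algorithm from a characterization in terms of first choices and suitably defined second choices. Mestre \cite{Mes14} extended their work to agents whose votes carry weights.

Kavitha, Kir\'aly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{KKMSS22} brought popularity to branchings. Here the agents are the vertices of a directed graph $G=(V_G,E_G)$, and each of them has preferences over its incoming edges. The motivation is liquid democracy, in which a branching records who delegates to whom. Their polynomial-time algorithm is derived from dual certificates for minimum cost arborescences.

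Natsui and Takazawa \cite{NT21} gave each vertex $v$ a positive weight $w(v)$, and proved the following result \cite[Theorems 13 and 19]{NT21}.
\begin{quote}
Suppose that the preferences of each vertex form a total preorder, and that
\begin{align}
\label{EQweight}
w(s)+w(t)>w(u)\quad\text{for all distinct } s,t,u\in V_G.
\end{align}
Then there is a polynomial-time algorithm that finds a popular branching or correctly reports that none exists.
\end{quote}
Their time bound is $O(mn^2)$ for a graph with $n$ vertices and $m$ edges. The proof starts from an integral optimal dual solution with laminar support, and refines it by two extremal choices until it has one set per vertex. It then shows that the support has at most two layers, and compares it with a second laminar family computed by the algorithm.

More general models have been solved since. Kavitha, Makino, Schlotter, and Yokoi \cite{KMSY25} gave a primal-dual algorithm for unweighted popular common bases of a partition matroid and an arbitrary matroid. Cs\'aji \cite{Csa23} extended it to integral comparison margins, which can express integer weights, in pseudo-polynomial time. Both works rest on dual certificates for matroid intersection. Iwamasa, Kobayashi, Mahara, and Takazawa \cite{IKMT26} gave a polynomial-time algorithm for popular common independent sets, and hence for popular branchings, with arbitrary positive weights. Their model is formulated for strict preferences. The proof passes through well-formed bases, promotion paths, and essential promotion paths.

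The purpose of this paper is to prove the theorem of Natsui and Takazawa directly. Consider the strongly connected components of the graph of most preferred edges, and call a component a \emph{source} if no most preferred edge enters it. In any branching, some vertex of a source with two or more vertices must go without a first choice. We show that, in a popular branching, exactly one vertex of each such source does so and all other vertices obtain a first choice. We also identify the edges that the exceptional vertex may take (Proposition \ref{PROPchar}). Necessity follows from one exchange lemma, and sufficiency from an injection of the winners of a vote into the losers. A graph search then finds a popular branching if there is one. The argument needs no duality, laminar families, or matroids, and it lowers the running time to $O(n+m)$.

Several ingredients have precedents. Starting from first choices is the approach of \cite{AIKM07}, and sources appear in the first phase of the classical arborescence algorithms \cite{Edm67,Ful74}. The algorithm of \cite{KKMSS22} is described informally in \cite{KMSY25} as completing a maximum branching of best edges by second best edges. Exchanges that sacrifice one agent to promote one or two others are used in \cite{AIKM07,Mes14} and, for matroids, in \cite[Lemmas 3.6 and 3.7]{IKMT26}. Our weight test on edges is an analogue of the pruning in \cite{Mes14}. Finally, our sets $Y_v$ correspond to the non-singleton dual sets in the proof of \cite[Theorem 13]{NT21}, which adapts \cite{KKMSS22}, and our injection is the combinatorial content of that certificate. The simplification comes from defining these sets by reachability at the outset, and from using them in both directions of the proof.

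Section \ref{SECdef} fixes the notation, and Section \ref{SECprop} proves the characterization. Section \ref{SECsearch} gives the algorithm and completes the proof of the theorem. Section \ref{SECoriginal}, which is not needed for that proof, deduces the validity of the original algorithm.

\section{Definitions for weighted popular branchings}
\label{SECdef}

Let $G=(V_G,E_G)$ be a directed graph with $n$ vertices, $m$ edges, and a weight $w(v)>0$ on each vertex. We allow parallel edges. Loops lie in no branching, so we assume that there are none. An edge $(u,v)$ has \emph{tail} $u$ and \emph{head} $v$. It \emph{enters} a vertex set $X$ if $u\notin X$ and $v\in X$, and it \emph{leaves} $X$ if $u\in X$ and $v\notin X$.

As in \cite{KKMSS22,NT21}, let $D=(V,E)$ be obtained from $G$ by adding a root $r$ and an edge $(r,v)$ for each $v\in V_G$. We put $w(r)=0$. An \emph{arborescence} is a spanning out-tree of $D$ rooted at $r$. Deleting $r$ gives a bijection from the arborescences to the branchings of $G$, so we work with arborescences throughout. The edge of an arborescence $A$ with head $v$ is written $A(v)$. The \emph{descendants} of $v$ in $A$ are the vertices that $v$ reaches in $A$, including $v$ itself.

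Each $v\in V_G$ has a total preorder $\succsim_v$ on the edges with head $v$, in which $(r,v)$ is strictly worse than every other edge. We write $e\succ_v f$, and say that $e$ \emph{dominates} $f$, if $v$ strictly prefers $e$ to $f$. An arborescence $A$ is \emph{popular} if every arborescence $B$ satisfies
\begin{align}
\label{EQpopular}
\sum_{v:\,B(v)\succ_v A(v)}w(v)\ \le \sum_{v:\,A(v)\succ_v B(v)}w(v).
\end{align}
Total preorders and condition \eqref{EQweight} are assumed in the rest of the paper. In time bounds, comparing two weights, or two edges with the same head, takes constant time.

\section{Structure of weighted popular branchings}
\label{SECprop}

\subsection{Sources and admissible edges}

An edge is \emph{top} if no edge dominates it. Let $T$ be the set of top edges. Since the preorders are total, top edges with a common head are tied, and they dominate all other edges with that head.

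A set $X\subseteq V$ is \emph{closed} if no top edge enters it. For $u\in V$, let $R(u)$ be the set of vertices that reach $u$ by top edges, including $u$. This is the smallest closed set containing $u$. A \emph{source} is a closed strongly connected component of $(V,T)$; for example, $\{r\}$ is a source. We use two immediate facts.
\begin{itemize}
\item[(S1)] A closed set contains every source that it meets. If it is nonempty, it contains at least one source, since the components form an acyclic graph.
\item[(S2)] A source other than $\{r\}$ has at least two vertices, since it contains the tail of a top edge into each of its vertices.
\end{itemize}

For an edge $e\notin T$ with head $v$, define the nonempty closed set
\begin{align}
\label{EQY}
Y(e)=\bigcup_{(u,v)\succ_v e}R(u).
\end{align}
We call such an edge $e$ \emph{admissible} if
\begin{itemize}
\item[(A1)] every source contained in $Y(e)$ contains $v$, and
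\item[(A2)] $w(s)\ge w(v)$ for every $s\in Y(e)$.
\end{itemize}
Let $F$ be the set of admissible edges. It depends on the instance alone. Note that (A1) and (S1) imply $v\in Y(e)$ and $r\notin Y(e)$.

\subsection{Characterizing popular arborescences}

Fix an arborescence $A$. Call a vertex $v\in V_G$ \emph{unhappy} if $A(v)\notin T$, and in that case write $Y_v=Y(A(v))$. Let $H$ consist of the top edges and all edges that dominate an edge of $A$. A vertex that trades its edge of $A$ for an edge of $H$ is no worse off, and it is strictly better off if it is unhappy. By \eqref{EQY}, every vertex of $Y_v$ reaches $v$ in $H$.

\begin{lemma}
\label{LEMexchange}
If $A$ is popular, then the following hold.
\begin{itemize}
\item[(a)] A vertex that reaches an unhappy vertex $v$ in $H$ is a descendant of $v$ in $A$.
\item[(b)] For each $s\in V_G$, the unhappy vertices other than $s$ that $s$ reaches in $H$ have total weight at most $w(s)$.
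\end{itemize}
\end{lemma}

\begin{proof}
For an out-tree $Q$ in $D$ rooted at $r$, not necessarily spanning, let $A_Q$ consist of $Q$ and the edges $A(x)$ for all vertices $x$ outside $Q$. This is an arborescence, because following $A$ backwards from any vertex leads to a vertex of $Q$.

(a) Suppose that a path in $H$ leads to $v$ from a non-descendant of $v$, and let $x$ be the last non-descendant on it. The path in $A$ from $r$ to $x$ contains no descendant of $v$. Hence, appending the subpath from $x$ to $v$ gives a path $Q$. In $A_Q$ no vertex is worse off than in $A$, and $v$ is better off. This contradicts \eqref{EQpopular}.

(b) Let $Q$ consist of $(r,s)$ and an out-tree in $H$, rooted at $s$, that spans the vertices reached from $s$ in $H$. In $A_Q$ all the unhappy vertices in question are better off, and only $s$ can be worse off. Now apply \eqref{EQpopular}.
\end{proof}

\begin{prop}
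\label{PROPchar}
For total preorders and weights satisfying \eqref{EQweight}, an arborescence $A$ is popular if and only if
\begin{itemize}
\item[(i)] $A\subseteq T\cup F$, and
\item[(ii)] each source contains at most one unhappy vertex.
\end{itemize}
\end{prop}

\begin{proof}
First, let $A$ be popular. Unhappy vertices in the same source reach each other in $H$. By Lemma \ref{LEMexchange}(a) they are descendants of each other, and so they coincide. This proves (ii).

For (i), let $v$ be unhappy. Lemma \ref{LEMexchange}(a) gives $r\notin Y_v$, and then Lemma \ref{LEMexchange}(b) gives (A2) for $A(v)$. To check (A1), let $K\subseteq Y_v$ be a source. Since $r\notin K$, some edge of $A$ enters $K$, and its head $u$ is unhappy because $K$ is closed. By (S2) there is another vertex $t\in K$. It is not unhappy, by (ii), so $t\ne v$. Moreover, $t$ reaches both $u$ and $v$ in $H$. If $u\neq v$, then Lemma \ref{LEMexchange}(b) gives $w(u)+w(v)\le w(t)$, contrary to \eqref{EQweight}. Thus $v=u\in K$, and $A(v)$ is admissible.

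Conversely, assume (i) and (ii). For each unhappy $v$ we have $v\in Y_v$ and $r\notin Y_v$. The sets $Y_v$ are pairwise disjoint. Indeed, if the closed set $Y_u\cap Y_v$ is nonempty, then it contains a source, which contains both $u$ and $v$ by (A1); hence $u=v$ by (ii). In particular, $v$ is the only unhappy vertex in $Y_v$.

Let $B$ be any arborescence, and let $v$ be a vertex with $B(v)\succ_v A(v)$. Then $v$ is unhappy. As $r\notin Y_v$, some edge $B(s_v)$ enters $Y_v$. The tail of $B(v)$ lies in $Y_v$ by \eqref{EQY}, so $s_v\ne v$, and therefore $A(s_v)$ is top. On the other hand, $B(s_v)$ is not top, because $Y_v$ is closed. Hence $s_v$ prefers $A$ to $B$. The map $v\mapsto s_v$ is injective by disjointness, and $w(s_v)\ge w(v)$ by (A2). Summing over $v$ gives \eqref{EQpopular}.
\end{proof}

\section{Algorithms for weighted popular branchings}
\label{SECalgorithm}

\subsection{A linear-time algorithm}
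\label{SECsearch}

Algorithm \ref{ALGsearch} searches the graph $(V,T\cup F)$ from $r$, giving priority to top edges.

\begin{algorithm}[ht]
\caption{Search for a popular arborescence}
\label{ALGsearch}
\begin{algorithmic}[1]
\STATE compute $T$ and $F$; set $W:=\{r\}$ and $A:=\emptyset$
\WHILE{$W\neq V$}
  \IF{no edge of $T\cup F$ leaves $W$}
    \RETURN ``none exists''
  \ENDIF
  \STATE choose an edge $e\in T\cup F$ leaving $W$, with $e\in T$ if possible
  \STATE add $e$ to $A$ and the head of $e$ to $W$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{THMmain}
For total preorders and weights satisfying \eqref{EQweight}, Algorithm \ref{ALGsearch} returns a popular arborescence if $D$ has one, and otherwise reports that none exists. It can be implemented in $O(n+m)$ time.
\end{theorem}

\begin{proof}
Suppose that the algorithm returns $A$. Then $A$ is an arborescence contained in $T\cup F$. Whenever an edge of $F$ is chosen, no top edge leaves $W$, so every source that meets $W$ is contained in $W$. Thus only the first vertex of a source to join $W$ can be unhappy. By Proposition \ref{PROPchar}, $A$ is popular.

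Next, suppose that $D$ has a popular arborescence. It is contained in $T\cup F$ by Proposition \ref{PROPchar}, and it has an edge leaving each set $W$ with $r\in W\neq V$. Hence Line 4 is never executed.

It remains to bound the time. The loop takes linear time if the edges out of the vertices of $W$ are kept in two queues, one for $T$ and one for $F$, and an extracted edge is discarded when its head is already in $W$. The set $T$ is found by one scan of the edges.

To compute $F$, let $\mu(u)$ be the minimum weight in $R(u)$. Let $\kappa(u)$ be the source contained in $R(u)$ if there is only one, and let $\kappa(u)=*$ otherwise. Find the strongly connected components of $(V,T)$ in linear time \cite{Tar72}, and process them in topological order. On a component $C$, the label $\mu$ is the minimum of the weights in $C$ and the labels $\mu$ at the tails of the top edges entering $C$. The label $\kappa$ is $C$ if $C$ is a source. Otherwise it is the common label $\kappa$ of those tails, or $*$ if they disagree.

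Say that an edge $(u,v)$ \emph{passes} if $\kappa(u)$ is the component of $v$ and $\mu(u)\ge w(v)$. By \eqref{EQY} and (S1), an edge $e\notin T$ is admissible exactly when all edges dominating it pass. For each $v\in V_G$, find a most preferred edge $b_v$ among the edges with head $v$ that do not pass; it exists because $(r,v)$ does not pass. The admissible edges with head $v$ are then the edges $e\notin T$ with $e\succsim_v b_v$. All of this takes linear time.
\end{proof}

This completes the proof of the theorem stated in Section \ref{SECintro}.

\subsection{The algorithm of Natsui and Takazawa}
\label{SECoriginal}

Theorems 13 and 19 of \cite{NT21} are phrased as the validity of a particular algorithm. We now recover them in that form, by checking that this algorithm also selects the edges of $T\cup F$.

For $X\subseteq V_G$, an edge $(u,v)$ with both ends in $X$ is \emph{safe} if no edge inside $X$ dominates it and it dominates every edge into $v$ from outside $X$. Equivalently, it is top and all top edges into $v$ have their tails in $X$. Let $S(X)$ be the set of safe edges. The algorithm of \cite{NT21} proceeds as follows.
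\begin{enumerate}
\item For each $v\in V_G$, start from $X=V_G$, and repeatedly replace $X$ by the set of vertices that $v$ reaches in $S(X)$. Let $X_v$ be the final set, and let $\mathcal{X}'$ be the family of maximal sets $X_v$. For $X\in\mathcal{X}'$, let $\bar X$ be the set of vertices that reach all of $X$ in $S(X)$.
\item Call $z\in\bar X$ \emph{blocked} if some $s\in X\setminus\bar X$ with $w(s)<w(z)$ reaches $z$ in $S(X)\cup\{f\}$, for some unsafe edge $f$ inside $X$ that has head $z$ and dominates all edges into $z$ from outside $X$. \emph{Keep} an edge entering $X$ if no edge entering $X$ dominates it, and its head is a vertex of minimum weight in $\bar X$ that is not blocked.
\item Contract each $X\in\mathcal{X}'$. If the kept edges contain no arborescence of the contracted graph, report that none exists. Otherwise choose one, extend it in each $X$ by a spanning out-tree in $S(X)$ rooted at the head of the entering edge, and return the result.
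\end{enumerate}
In \cite{NT21} the algorithm also stops early if all vertices of minimum weight in some $\bar X$ are blocked; Step 3 gives the same answer in that case. The exclusion of blocked heads in Step 2 is used in the proof of Theorem 13 there, and we take it as intended, although Line 13 of the pseudocode omits it.\footnote{The exclusion is needed. Take vertices $a,b,s$ of weights $3,3,2$ and edges $(a,b)$, $(a,s)$, $(b,a)$, $(s,a)$, with $(b,a)\succ_a(s,a)$. Then $a$ is blocked and $b$ is not. Keeping $(r,a)$ would allow the output $\{(r,a),(a,b),(a,s)\}$, which loses to $\{(r,s),(s,a),(a,b)\}$.}

\begin{lemma}
\label{LEMsame}
The family $\mathcal{X}'$ partitions $V_G$. Each $X\in\mathcal{X}'$ contains every source that it meets, and an edge entering $X$ is kept if and only if it belongs to $T\cup F$.
\end{lemma}

\begin{proof}
Call $Z\subseteq V_G$ \emph{$v$-safe} if $v\in Z$ and $v$ reaches all of $Z$ in $S(Z)$. Since $S$ is monotone, Step 1 never discards a vertex of a $v$-safe set, so $X_v$ is the largest $v$-safe set. A top edge can enter $X_u$ only at $u$. Hence, if $X_u$ meets $X_v$ and $v\notin X_u$, then a safe path from $v$ into $X_u$ shows that $u\in X_v$. Furthermore, if $u\in X_v$, then $X_u\cup X_v$ is $v$-safe, so $X_u\subseteq X_v$. Thus any two of these sets are nested or disjoint, and $\mathcal{X}'$ is a partition.

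Let $X=X_v\in\mathcal{X}'$. A source that meets $X$ is reached from $v$ by top edges, so it contains $v$. It is then $v$-safe, and so lies in $X$.

Suppose that $X$ is not closed. Then a top edge enters $X$ at $v$. Consequently no source meets $X$, and no admissible edge enters $X$. Also, $\bar X=\{v\}$ and $v$ is not blocked. The kept edges entering $X$ are therefore exactly the top edges entering $X$.

Suppose that $X$ is closed. Then $S(X)$ consists of all top edges with heads in $X$, the set $X$ contains exactly one source $K$, and $\bar X=K$. The set $\{u:\kappa(u)=K\}$ contains $X$. It is closed and $v$ reaches all of it by top edges, so it is $v$-safe and equals $X$. Let $e$ enter $X$ at $z$; note that $e\notin T$. Condition (A1) now says that $z\in\bar X$ and that no edge entering $X$ dominates $e$. When this holds, the edges $f=(u,z)$ allowed in Step 2 are exactly the non-top edges dominating $e$, and $Y(e)$ is the union of $K$ and the corresponding sets $R(u)$. A vertex $s\in X\setminus K$ reaches $z$ in $S(X)\cup\{f\}$ if and only if $s\in R(u)$. Hence (A2) says that $z$ has minimum weight in $\bar X$ and is not blocked.
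\end{proof}

\begin{cor}[{\cite[Theorems 13 and 19]{NT21}}]
For total preorders and weights satisfying \eqref{EQweight}, any edge set returned by Steps 1--3 is a popular arborescence, and one is returned whenever $D$ has a popular arborescence.
\end{cor}

\begin{proof}
A returned edge set is an arborescence with at most one unhappy vertex in each $X\in\mathcal{X}'$. By Lemma \ref{LEMsame}, it satisfies (i) and (ii) of Proposition \ref{PROPchar}. Conversely, a popular arborescence lies in $T\cup F$, so all of its edges that enter members of $\mathcal{X}'$ are kept. These edges make every vertex of the contracted graph reachable from $r$.
\end{proof}

\section{Conclusion}

For total preorders and weights satisfying \eqref{EQweight}, a popular arborescence exists exactly when $r$ reaches every vertex by top and admissible edges, and one can then be found in linear time.

Condition \eqref{EQweight} was used only once, in the necessity part of Proposition \ref{PROPchar}, to let two unhappy vertices outvote a third vertex. An arborescence returned by Algorithm \ref{ALGsearch} is therefore popular for arbitrary positive weights, although we have justified a negative answer only under \eqref{EQweight}. It would be interesting to know whether the result of \cite{IKMT26} for arbitrary weights has an equally short proof in the case of branchings.

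\end{document}
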